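# Dividing without Clustering: Minimax Optimal Partitions for Sparse Inverse Covariance Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the divide step in divide-and-conquer solvers for the $\ell_1$ regularized Gaussian maximum likelihood problem. Existing methods cluster the $p$ variables so that little covariance crosses between blocks. We ask whether clustering is the right goal when the variables are highly redundant, as they are on a fine spatial grid. We first derive a bound on the objective gap of the block-diagonal initial point that is small when every block resembles the whole variable set, however strongly the blocks are correlated. For smooth fields on a periodic grid of dimension $d\ge2$, we then show that separating even from odd grid columns gives a gap of $O(p^{d/(d+2)})$, and that a random bisection loses at most a further logarithmic factor. A matching lower bound shows that no rule for choosing a balanced partition has a better worst-case order, even if it knows the solution. Finally, we give an instance on which the normalized cut partition has a gap of order $p$, while a partition that the criterion scores no better than random has a gap of $O(\log p)$.

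## 1 Introduction

Let $S$ be the sample covariance matrix of $n$ observations of $p$ variables, where $p$ may be far larger than $n$. A standard estimate of the inverse covariance matrix is the graphical lasso,

$$\Theta^*=\arg\min_{\Theta\succ0}f(\Theta),\qquad f(\Theta)=-\log\det\Theta+\operatorname{tr}(S\Theta)+\lambda\|\Theta\|_1, \tag{1}$$

where $\|\Theta\|_1=\sum_{i,j}|\Theta_{ij}|$. To solve (1) at scale, Hsieh, Dhillon, Ravikumar and Banerjee [8] partition the variables, solve (1) on each block, and start the full solver from the resulting block-diagonal matrix $\bar\Theta$.

Their choice of partition builds on exact thresholding [10, 16], which gives $\bar\Theta=\Theta^*$ when no covariance between blocks exceeds $\lambda$ in absolute value. Let $E$ collect the excesses $(|S_{ij}|-\lambda)_+$ between blocks. For small $E$, [8] bounds $\|\bar\Theta-\Theta^*\|_F$ in terms of $p\|E\|_F$, and therefore selects the partition by normalized cut. A random partition serves as the baseline, and it keeps far less of $\Theta^*$ inside the blocks. Later work uses clustering to organize computation [9] or to improve the estimator [13], and studies when thresholding recovers the support of $\Theta^*$ [4].

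One motivating application in [8] is climate data with a variable at each grid point. As such a grid is refined, each variable acquires many near copies, and every bisection can have $\|E\|_F$ of order $p$. A bound that requires small $E$ then says nothing. Does a good partition still exist, and is clustering the way to find it?

We measure a partition by the objective gap $\Delta=f(\bar\Theta)-f(\Theta^*)$, for which the trivial bound is $O(p)$. For smooth fields on a periodic $d$-dimensional grid, we show that the worst-case gap of the best balanced partition has exact order $p^{d/(d+2)}$. This is $\sqrt p$ for a two-dimensional grid. The rate is attained by a partition that ignores the data and separates neighboring variables. The random baseline attains it up to a logarithm. In contrast, normalized cut can be as bad as the trivial bound. To our knowledge, these are the first sublinear guarantees for the divide step that allow arbitrarily strong correlation between blocks, and the first minimax rate for it.

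Making each block resemble the whole is a known idea for splitting the *samples* of a kernel machine [12, 15]. The analysis in [15] replicates the samples of a block, which leaves an average loss unchanged. The objective (1) is not an average over variables, and replicating variables changes it, so a different argument is needed. Random partitions of coordinates have also been studied for preconditioning, where they are redrawn during the optimization [11].

Section 2 sets up the framework. Section 3 proves the upper and lower bounds. Section 4 compares our partitions with normalized cut and describes the limits of the results.

## 2 The Divide and Conquer Framework

We begin with notation. The variable set is $\mathcal V$, and $\{\mathcal V_c\}_{c=1}^k$ is a partition into blocks. It is *balanced* if no block has more than $2p/3$ variables. We write $S_{ij}=\langle z_i,z_j\rangle$, where $z_i$ is the centered sample of variable $i$ divided by $\sqrt n$. Every Gram matrix of rank less than $n$ arises in this way. The norm $\|\cdot\|_\infty$ is entrywise.

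> **Algorithm 1:** Divide and conquer without clustering
>
> **Input:** $S$, $\lambda$. **Output:** $\Theta^*$.
> 1. Split $\mathcal V$ into $k$ equal blocks uniformly at random. On a grid, one may instead take two blocks according to the parity of the first coordinate.
> 2. Solve (1) on each block, and assemble the solutions into $\bar\Theta$.
> 3. Run a solver for (1) from $\bar\Theta$.

Only step 1 differs from [8]. For $A\subseteq\mathcal V$, define the dual value

$$h(A)=\max\{\log\det W:\ W\succ0,\ \|W-S_{AA}\|_\infty\le\lambda\}.$$

By duality [2], the maximizer is unique, its inverse $\Theta_A$ is the unique solution of (1) on $A$, and

$$\operatorname{tr}(S_{AA}\Theta_A)+\lambda\|\Theta_A\|_1=|A|. \tag{2}$$

The optimal value on $A$ is thus $|A|+h(A)$. Setting $e(A)=h(A)/|A|-h(\mathcal V)/p$, we obtain

$$\Delta=\log\det\Theta^*-\log\det\bar\Theta=\sum_ch(\mathcal V_c)-h(\mathcal V)=\sum_c|\mathcal V_c|\,e(\mathcal V_c). \tag{3}$$

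The gap is the quantity that enters iteration bounds for damped proximal Newton methods [14]. By Fischer's inequality, merging blocks cannot increase it.

Multiplying $S$ and $\lambda$ by the same constant leaves $\Delta$ unchanged. Except in explicit examples, we therefore assume $\|z_i\|\le1$. We also assume $0<\lambda<1$, since otherwise $\Theta^*$ is diagonal. Feasibility of $S_{AA}+\lambda I$ and Hadamard's inequality give $\log\lambda\le h(A)/|A|\le\log(1+\lambda)$, so

$$e(A)\le1/\lambda. \tag{4}$$

We will repeatedly use that positive definite $m\times m$ matrices satisfy

$$\log\det W\le\operatorname{tr}(XW)-m-\log\det X. \tag{5}$$

## 3 Main Results: Partitions into Representative Blocks

### 3.1 Bounding the gap between $f(\bar\Theta)$ and $f(\Theta^*)$

For comparison, we recall the result behind the clustering approach.

**Theorem 1** ([10, 16]). *If $|S_{ij}|\le\lambda$ whenever $i$ and $j$ lie in different blocks, then $\Delta=0$.*

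Our condition asks instead that every variable be close to an average of many members of the block.

**Definition 1.** Let $\eta\ge0$ and $0<\tau\le1$. A set $A$ is *$(\eta,\tau)$-representative* if there is a $\mathcal V\times A$ matrix $P$ with entries in $[0,\tau]$, row sums $1$ and column sums $p/|A|$, such that for all $i\in\mathcal V$,

$$\Big\|\sum_jP_{ij}z_j-z_i\Big\|\le\eta,\qquad \sum_jP_{ij}\|z_j-z_i\|^2\le\eta. \tag{6}$$

**Theorem 2.** *If $A$ is $(\eta,\tau)$-representative, then*

$$e(A)\le\frac{3\eta+\tau}{\lambda}+\tau\log\frac1\tau.$$

*If every block is $(\eta,\tau)$-representative, the same bound holds for $\Delta/p$.*

*Proof.* Let $W$ be the dual solution on $A$. We extend it to all of $\mathcal V$. Write $P_i$ for row $i$ of $P$, viewed as a column vector, and set

$$G_i=\operatorname{diag}(P_i)-(1-\tau)P_iP_i^T,\qquad \sigma_i=\operatorname{tr}(G_iW),\qquad \hat W=(1-\tau)PWP^T+\operatorname{diag}(\sigma).$$

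Since $P_iP_i^T\preceq\operatorname{diag}(P_i)$, we have $G_i\succeq\tau\operatorname{diag}(P_i)$ and $\sigma_i>0$.

The matrix $\hat W$ is nearly feasible. By (6), $\|PWP^T-S\|_\infty\le\lambda+2\eta$, so the off-diagonal entries of $\hat W-S$ are at most $\lambda+2\eta+\tau$ in absolute value. The diagonal entry $\hat W_{ii}=\sum_jP_{ij}W_{jj}$ is within $\lambda$ of

$$\sum_jP_{ij}\|z_j\|^2=S_{ii}+2\Big\langle z_i,\sum_jP_{ij}z_j-z_i\Big\rangle+\sum_jP_{ij}\|z_j-z_i\|^2.$$

Hence $\|\hat W-S\|_\infty\le\lambda+3\eta+\tau$. By (2), $\operatorname{tr}(\Theta^*\hat W)\le p+(3\eta+\tau)\|\Theta^*\|_1$ and $\|\Theta^*\|_1\le p/\lambda$. Applying (5) with $X=\Theta^*$ gives

$$\sum_{i\in\mathcal V}\log\sigma_i\le\log\det\hat W\le h(\mathcal V)+p(3\eta+\tau)/\lambda. \tag{7}$$

The column sums of $P$ have not been used so far.

Next we bound $h(A)$ by the same sum. Let $\alpha=|A|/p$ and

$$D=\alpha\sum_i\frac{\operatorname{diag}(P_i)}{\sigma_i},\qquad R=\alpha\sum_i\frac{P_iP_i^T}{\sigma_i},\qquad X=D-(1-\tau)R.$$

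Then $X\succ0$ and $\operatorname{tr}(XW)=|A|$, so $h(A)\le-\log\det X$ by (5). We have $0\preceq R\preceq D$ and $R_{jj}\le\tau D_{jj}$. The eigenvalues of $D^{-1}R$ therefore lie in $[0,1]$ and sum to at most $\tau|A|$. Convexity gives $-\log(1-(1-\tau)x)\le x\log(1/\tau)$ on $[0,1]$, and hence

$$h(A)\le-\log\det D+|A|\,\tau\log(1/\tau).$$

Since $\alpha\sum_iP_{ij}=1$, Jensen's inequality gives $-\log D_{jj}\le\alpha\sum_iP_{ij}\log\sigma_i$. Summing over $j$ and using (7) proves the first claim. The second follows from (3). □

Random blocks satisfy the column condition only approximately, which is enough.

**Lemma 1.** *Suppose $P$ satisfies Definition 1 with $\tau\le1/2$, except that its column sums are only known to be at most $p/((1-\delta)|A|)$, where $0<\delta<1$. Then $A$ is $(\eta+4\delta,2\tau)$-representative.*

*Proof.* Define $\nu$ by $\delta p\,\nu_j=p/|A|-(1-\delta)\sum_iP_{ij}$. This is a probability vector with $\delta\nu_j\le1/|A|\le\tau$. The matrix $(1-\delta)P+\delta\mathbf 1\nu^T$ has the required properties, because $\|z_i-z_j\|\le2$. □

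The Chernoff and Bernstein inequalities remain valid for sampling without replacement, by Hoeffding's comparison theorem [6, Theorem 4]. This gives a guarantee that needs only redundancy.

**Corollary 1.** *Suppose the vectors $z_i$ can be grouped into cells, each with diameter at most $r$ and at least $m$ members. A uniformly random partition into $k$ blocks of size $b\ge2$ satisfies, for an absolute constant $C$,*

$$\mathbb E\Delta\le C\,\frac p\lambda\Big(r+\sqrt{k\log b/m}\Big).$$

*Proof.* Let $\mu=m/k\le b$ and $\delta=2\sqrt{\log b/\mu}$. By (4) we may assume $r\le1$ and $\delta\le1/2$. Then $\mu>4$, and there are at most $b$ cells. By the Chernoff bound, with probability at least $1-be^{-\delta^2\mu/2}=1-1/b$, a block $A$ contains at least a fraction $(1-\delta)/k$ of every cell. On this event let $P_i$ be uniform on the members of $A$ in the cell of $i$. Apply Lemma 1 with $\eta=r$ and $\tau=2/\mu$, followed by Theorem 2. Off this event use (4). □

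### 3.2 Partitions for smooth fields

We say that $S$ comes from *$L$ smooth fields on a $d$-dimensional grid* if

$$\mathcal V=\mathbb Z_q^d\times\{1,\dots,L\},\qquad z_{(t,a)}=F_a(t/q).$$

Here $q$ is a power of two, and each $F_a:\mathbb R^d\to\mathbb R^n$ is $C^2$ and 1-periodic in every coordinate. We require that $F_a$ and its first two derivatives along unit directions have norm at most 1. The variables with a common index $a$ form a *layer*.

**Theorem 3.** *Let $S$ come from $L$ smooth fields on a grid of dimension $d\ge2$. There is a constant $C$, depending only on $d$ and $L$, such that:*

*(a) The bisection by the parity of $t_1$ has $\Delta\le C\lambda^{-1}p^{d/(d+2)}$.*

*(b) A uniformly random partition into blocks of size $b\ge2$ has $\mathbb E\Delta\le C\lambda^{-1}p\,b^{-2/(d+2)}\log b$.*

Neither bound involves $n$, $E$ or a condition number. By (b), the block size needed for a given gap per variable does not grow with $p$. Part (b) also covers every level of the hierarchical algorithm of [8], if its splits are random bisections.

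*Proof.* By (4) we may assume that $q$ and $b$ are large. If row $(t,a)$ of $P$ is the law of $(t+q\xi,a)$ for a random displacement $\xi\in\mathbb R^d$, then Taylor's theorem gives (6) for that row with

$$\eta=\|\mathbb E\xi\|+\mathbb E\|\xi\|^2. \tag{8}$$

**(a)** Let $A$ be either block, $\ell=\lceil q^{2/(d+2)}\rceil$ and $\tau=(2\ell+1)^{-d}$. For $i=(t,a)\in A$, let $P_i$ be uniform on the points $(t+(2y_1,y_2,\dots,y_d),a)$ with $y\in\{-\ell,\dots,\ell\}^d$. For $i\notin A$, let $P_i$ be the average of the rows of its two neighbors in the first coordinate. All displacements have mean zero, so both $\eta=O(\ell^2/q^2)$ and $\tau$ are $O(p^{-2/(d+2)})$.

Theorem 2 would now lose a logarithm, so we sharpen the second half of its proof. Since $\sigma_i$ is concave in $P_i$, for $i\notin A$ the value $\log\sigma_i$ is at least its average over the two neighbors. Thus

$$2\sum_{i\in A}\log\sigma_i\le\sum_{i\in\mathcal V}\log\sigma_i. \tag{9}$$

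Consider $g(s)=\log\det\sum_{i\in A}e^{s_i}G_i$. By the Cauchy–Binet formula the determinant is a polynomial in the $e^{s_i}$ with nonnegative coefficients, so $g$ is convex. This device is familiar from Brascamp–Lieb inequalities [3].

Put $Q=P_{AA}$ and $M=\sum_{i\in A}G_i=I-(1-\tau)Q^2$. The derivatives $\partial_ig(0)=\operatorname{tr}(M^{-1}G_i)$ are constant on each layer, by translation invariance. They sum to the number of members of $A$ in that layer, so they all equal 1. Taking $s_i=-\log\sigma_i$ and using (5),

$$h(A)\le-g(s)\le\sum_{i\in A}\log\sigma_i-\log\det M. \tag{10}$$

On each layer, $Q$ is a convolution on $\mathbb Z_{q/2}\times\mathbb Z_q^{d-1}$. Its eigenvalue at frequency $\omega\in(-\pi,\pi]^d$ is

$$\hat Q(\omega)=\prod_{s=1}^d\frac{\sin((\ell+\frac12)\omega_s)}{(2\ell+1)\sin(\omega_s/2)},\qquad\text{and}\qquad 1-\hat Q(\omega)^2\ge c_d\min(1,\ell^2\|\omega\|^2).$$

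We split $-\log\det M$ by frequency.

- Frequencies with $\ell\|\omega\|\ge1$ contribute $O(\|Q\|_F^2)=O(p\tau)$.
- For each $j\ge0$, there are $O(2^{-jd}p\tau)$ frequencies with $2^{-j-1}\le\ell\|\omega\|<2^{-j}$, and each contributes $O(j+1)$.
- The zero frequencies contribute $L\log(1/\tau)$.

Hence $-\log\det M=O(p\tau)$. Combining (7), (9) and (10) gives $2h(A)\le h(\mathcal V)+O(\lambda^{-1}p^{d/(d+2)})$ for both blocks, which proves (a).

**(b)** Let $1/r$ be the largest power of two with $Lr^{-(d+2)}\le b$. Then $1/r\le q$, $r\asymp b^{-1/(d+2)}$ and $b^{-1/2}\le r^2$. Cut each layer into cubes of side $qr$, indexed by the discrete torus $Y=\mathbb Z_{1/r}^d$. There are $N=Lr^{-d}\le br^2$ cubes in all. Distances below are measured in the coordinates $t/q$.

Let $A$ be a random block. Its counts in the cubes have relative errors of about $r$, whereas we need $\eta$ to be about $r^2$. We correct the counts by a flow between adjacent cubes, obtained from a Poisson equation as in the analysis of random matchings [1].

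Fix a layer. Let $\rho_y$ be $N/b$ times the number of members of $A$ in cube $y$, and let $\bar\rho$ be the average of the $\rho_y$. With $\mathcal L$ the graph Laplacian of $Y$, let $\varphi=\mathcal L^+\rho/\bar\rho$, so that $\mathcal L\varphi=\rho/\bar\rho-\mathbf 1$. The following lemma is proved in the Appendix.

**Lemma 2.** *With probability $1-O(b^{-2})$, the following hold in every layer:*

*(i) $\rho_y\ge1/2$ for all $y$, and $|\bar\rho-1|=O(r^2\log b)$;*

*(ii) the mean position of the members of $A$ in each cube is within $O(r^2\log b)$ of its center;*

*(iii) $|\varphi_y-\varphi_{y'}|=O(r\log b)$ for adjacent $y,y'$.*

On this event, define a stochastic matrix on $Y$ by $\Gamma_{yy'}=(\varphi_{y'}-\varphi_y)_+$ for adjacent cubes, with the remaining mass on the diagonal. That mass is nonnegative by (iii). Column $y$ of $\Gamma$ sums to $1+(\mathcal L\varphi)_y=\rho_y/\bar\rho$.

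Let row $(t,a)$ of $P$ be the law of the following three moves within layer $a$.

1. Move to one of the surrounding cube centers, using multilinear interpolation weights.
2. Take one step of $\Gamma$.
3. Move to a uniformly chosen member of $A$ in the current cube.

Each move has length $O(r)$. The first has mean zero. The other two have means $O(r^2\log b)$, by (iii) and (ii). So (8) gives $\eta=O(r^2\log b)$. By (i), the entries of $P$ are at most $2N/b\le2r^2$.

By translation invariance, the first move delivers total mass $p/N$ to each center. A column of $P$ belonging to cube $y$ therefore sums to

$$\frac pN\cdot\frac{\rho_y}{\bar\rho}\cdot\frac{N}{b\rho_y}=\frac{p}{b\bar\rho}.$$

Lemma 1 applies with $\delta=O(r^2\log b)$, and Theorem 2 gives $e(A)=O(\lambda^{-1}r^2\log b)$. We use (4) on the exceptional event and sum over the blocks. □

### 3.3 A matching lower bound

One might hope that a partition adapted to the data would do much better. In the worst case it cannot.

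**Theorem 4.** *For every $d\ge2$ there are $L,n$ and $\lambda_0,c>0$ with the following property. For every $\lambda\le\lambda_0$ and every large $q$, there are $L$ smooth fields on the $d$-dimensional grid, with $n$ samples, for which every balanced partition has $\Delta\ge c\,p^{d/(d+2)}$.*

*Proof.* We couple layers of high and low variance along an expander whose edges are given by smooth maps. The expander comes from the following lemma, proved in the Appendix.

**Lemma 3.** *For $d\ge2$ and $\epsilon>0$ there are integers $L_1$ and $L_2=96L_1$, and maps $T_{aa'}t=Z_{aa'}t+y_{aa'}$ for $a\le L_1$ and $a'\le L_2$, with $Z_{aa'}\in SL_d(\mathbb Z)$ and $y_{aa'}\in\mathbb Z^d$, such that the following holds for every $q$. The operator*

$$(Ug)(t,a)=\sum_{a'}g(T_{aa'}t,a'),\qquad t\in\mathbb Z_q^d,$$

*has norm at most $\epsilon\sqrt{L_1L_2}$ on functions that sum to zero on every layer.*

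We will choose $\epsilon\le1/2$ depending only on $d$, then take $L_1$ from Lemma 3, then a small $\theta>0$, and finally let $q$ grow. Constants with subscript $d$ depend on $d$ alone. We work with $\lambda=1$ and rescale at the end.

*The instance.* Let $\chi(x)=(\cos2\pi x_s,\sin2\pi x_s)_{s\le d}$ and $\psi(x)=\sum_s(1-\cos2\pi x_s)$, so that $\langle\chi(x),\chi(x')\rangle=d-\psi(x-x')$. For small $\theta$ there are $\zeta_1,\zeta_2\in\mathbb R^2$ with

$$\|\zeta_1\|^2=16-\theta^2dL_2,\qquad\|\zeta_2\|^2=\tfrac34-\theta^2d,\qquad\langle\zeta_1,\zeta_2\rangle=3-\theta^2d,$$

because $16\cdot\frac34>3^2$. Take $L_1$ fields of type I and $L_2$ fields of type II:

$$F^{\rm I}_a(x)=\Big(\zeta_1,\ \big(\theta\chi(Z_{aa'}x+y_{aa'}/q)\big)_{a'\le L_2}\Big),\qquad F^{\rm II}_{a'}(x)=\big(\zeta_2,\ 0,\dots,\theta\chi(x),\dots,0\big),$$

where $\theta\chi(x)$ occupies slot $a'$. For $i=(t,a)$ of type I and $j=(t',a')$ of type II,

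$$S_{ii}=16,\qquad S_{jj}=\tfrac34,\qquad S_{ij}=3-\theta^2\psi\big((t'-T_{aa'}t)/q\big).$$

Define a vector $u$ and a diagonal matrix $D$ by $(u_i,D_{ii})=(4,1)$ on type I and $(u_i,D_{ii})=(\frac12,\frac32)$ on type II. Then $u_i^2+D_{ii}=S_{ii}+1$. For small $\theta$, we have $|S_{ij}-u_iu_j|\le3/4$ within a type and $S_{ij}\ge2$ across types.

*The coupling matrix.* Let $\kappa(t)=(\delta-\theta^2\psi(t/q))_+$ on $\mathbb Z_q^d$, with $\delta$ chosen so that $\sum_t\kappa(t)=1/(8L_1)$. Let $m$ be the size of the support of $\kappa$. On $[-\frac12,\frac12]^d$ we have $8\|x\|^2\le\psi(x)\le2\pi^2\|x\|^2$. For large $q$, counting lattice points gives $m\asymp_d(1+q\sqrt\delta/\theta)^d$ and $\sum_t\kappa(t)\asymp_d\delta m$. Therefore

$$\delta m\asymp_d1/L_1,\qquad\delta\asymp p^{-2/(d+2)}. \tag{11}$$

Let $H$ be symmetric, zero within types, and equal to $\kappa(t'-T_{aa'}t)$ across types. Put $B=D^{-1/2}HD^{-1/2}$ and $v=D^{-1/2}u$. The row sums of $H$ are $12$ on type I and $1/8$ on type II, which gives $Bv=v$.

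The off-diagonal block of $B$ is $U/\sqrt{L_1L_2}$ composed with an averaging convolution on each layer. It maps functions that are constant on layers to such functions, and has rank one and norm one there. It maps functions with zero layer sums to such functions, and has norm at most $\epsilon$ there. So $B$ has simple eigenvalues $1$ and $-1$, and all its other eigenvalues lie in $[-\epsilon,\epsilon]$.

The matrix $B$ has $2L_1L_2q^dm$ nonzero entries, each at most $\delta$. Since $p=97L_1q^d$, this number is at most $C_dp/\delta$ by (11). Hence

$$\|B\|_F^2\le C_d\,p\delta. \tag{12}$$

Given a balanced partition, merge its blocks into two sets $A,A^c$ of size at least $p/3$. This does not increase $\Delta$. Let $x$ and $y$ be the restrictions of $v$ to these sets, extended by zero. Then

$$x^TBy=x^T(I-B)x\ge(1-\epsilon)\,\|x\|^2\|y\|^2/\|v\|^2.$$

As $\frac16\le v_i^2\le16$, the entries of $B_{AA^c}$ sum to at least an absolute constant times $p$. By Cauchy–Schwarz and the count of nonzero entries,

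$$\|B_{AA^c}\|_F^2\ge c_d\,p\delta. \tag{13}$$

*Primal and dual points.* Let $R=\frac\delta2\operatorname{diag}(v_i^2)$ and

$$W_0=D^{1/2}\big(I+B+R+(1-\tfrac\delta2)vv^T\big)D^{1/2},\qquad\Theta_0=D^{-1/2}\big((1+\tfrac1p)I-B\big)D^{-1/2}.$$

Both are positive definite. The entries of $W_0$ are $S_{ii}+1$ on the diagonal, $(1-\frac\delta2)u_iu_j$ elsewhere within a type, and $\max(2-\delta,S_{ij}-1)$ across types. So $W_0$ is dual feasible for large $q$. Moreover, $W_0-S$ equals the sign of $\Theta_0$ on the support of $\Theta_0$. Using $Bv=v$ and $B_{ii}=0$, we get

$$\operatorname{tr}(S\Theta_0)+\|\Theta_0\|_1=\operatorname{tr}(W_0\Theta_0)=p+\operatorname{tr}R-\|B\|_F^2+O(1).$$

For $s\ge-\epsilon$ we have $\log(1+s)\ge s-(\frac12+\epsilon)s^2$. Consequently, if a symmetric matrix $X$ has at most one eigenvalue below $-\epsilon$ and $I+X\succeq I/p$, then

$$\log\det(I+X)\ge\operatorname{tr}X-(\tfrac12+\epsilon)\|X\|_F^2-\log p. \tag{14}$$

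Applying (14) to $X=I/p-B$ yields

$$h(\mathcal V)\le f(\Theta_0)-p\le\log\det D+\operatorname{tr}R-(\tfrac12-\epsilon)\|B\|_F^2+O(\log p).$$

For the two blocks, use the principal submatrices of $W_0$ and discard the positive semidefinite term in $vv^T$. By eigenvalue interlacing and $R\succeq\delta I/12\succeq I/p$, inequality (14) applies to $(B+R)_{AA}$ and $(B+R)_{A^cA^c}$. Thus

$$h(A)+h(A^c)\ge\log\det D+\operatorname{tr}R-(\tfrac12+\epsilon)\big(\|B\|_F^2-2\|B_{AA^c}\|_F^2\big)-O(p\delta^2+\log p).$$

Subtracting, and using (12) and (13),

$$\Delta\ge(c_d-2\epsilon C_d)\,p\delta-O(p\delta^2+\log p).$$

Choose $\epsilon\le c_d/(4C_d)$. The claimed bound follows from (11).

Finally, the dimension of the fields and the bounds on their derivatives do not depend on $q$. For small $\lambda$, multiplying the fields by $\sqrt\lambda$ places them in the smooth class, with penalty $\lambda$ and the same gap. □

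Theorems 3 and 4 determine the minimax rate. For these $L$, $n$ and $\lambda$,

$$\sup_{\text{smooth fields}}\ \min_{\text{balanced partitions}}\Delta\ \asymp\ p^{d/(d+2)}.$$

## 4 Comparison with Normalized Cut

### 4.1 An instance on which every low cut is a poor partition

The criterion of [8] uses the weights $S^\lambda_{ij}=(|S_{ij}|-\lambda)_+^2$ for $i\ne j$, with zero diagonal. For two blocks it is

$$\mathrm{NCut}=\mathrm{cut}(A,A^c)\Big(\frac1{\mathrm{vol}(A)}+\frac1{\mathrm{vol}(A^c)}\Big),$$

where cut is the weight between the blocks and vol is the sum of weighted degrees.

Take $\lambda=1$ and three groups of identical variables, of sizes $(p_1,p_2,p_3)=m\nu^*$, where $\nu^*=(1,1,112)$ and $m$ is even. The covariances and the resulting weights, indexed by group, are

$$\begin{pmatrix}15&0&3\\0&15&3\\3&3&5/4\end{pmatrix}\succ0,\qquad\Omega=\begin{pmatrix}196&0&4\\0&196&4\\4&4&1/16\end{pmatrix}.$$

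When $m=q^d$, this instance consists, after rescaling, of 114 constant fields. It therefore belongs to the smooth class.

**Theorem 5.** *For this instance, the following hold as $m\to\infty$.*

*(a) For each $\epsilon>0$ there is $c>0$ such that every two-block partition with $\mathrm{NCut}\le1-\epsilon$ has $\Delta\ge cp$ and $\|\bar\Theta-\Theta^*\|_F^2\ge cp$. The same conclusion holds for every two-block partition that keeps the groups intact.*

*(b) Splitting every group in half gives $\mathrm{NCut}\to1$, $\Delta=O(\log p)$ and $\|\bar\Theta-\Theta^*\|_F^2=O(\log p)$. A random bisection has $\mathbb E\Delta=O(\sqrt{p\log p})$.*

Part (a) covers both the exact and the relaxed criterion. The bisection in which one block is group 1 together with half of group 3 has $\mathrm{NCut}\to46/53$, so (a) applies to the minimizer. For the spectral relaxation, the normalized weight matrix is negative definite on vectors with zero group sums. It has two positive eigenvalues on vectors that are constant on groups, namely the top one and that of $(1,-1,0)$. Its two leading eigenvectors are thus constant on groups, and $k$-means rounding keeps the groups intact.

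*Proof.* For $\kappa\in\mathbb R^3$ define

$$K(\kappa)=\begin{pmatrix}\kappa_1&1&2\\1&\kappa_2&2\\2&2&\kappa_3\end{pmatrix},\qquad\sigma(\kappa)=(16-\kappa_1,\ 16-\kappa_2,\ \tfrac94-\kappa_3).$$

Let $\kappa^*=(15,15,\frac12)$, so that $\sigma^*=\sigma(\kappa^*)=(1,1,\frac74)$. The matrix $K(\kappa^*)$ is positive semidefinite, with kernel spanned by $w=(1,1,-8)$. Note that $\nu^*_a=\sigma^*_aw_a^2$.

Let $\mathcal K$ be the set of $\kappa$ with $K(\kappa)\succeq0$ and $\|\kappa-\kappa^*\|_\infty\le\frac14$. Writing $a(i)$ for the group of $i$, the matrix

$$W(\kappa)_{ij}=K(\kappa)_{a(i)a(j)}+\sigma_{a(i)}(\kappa)\,1_{i=j}$$

is dual feasible for every $\kappa\in\mathcal K$. If $A$ has $m\nu_a$ members in group $a$, it follows that

$$h(A)\ge\sum_{i\in A}\log\sigma^*_{a(i)}+m\,G(\nu),\qquad G(\nu)=\max_{\kappa\in\mathcal K}\sum_a\nu_a\log\frac{\sigma_a(\kappa)}{\sigma^*_a}\ge0.$$

For an upper bound on $h(\mathcal V)$, let $J$ be the all-ones matrix, $\tilde w_i=w_{a(i)}/p_{a(i)}$, and

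$$\Theta_0=\bigoplus_a\frac{I-J/p_a}{\sigma^*_a}+m\,\tilde w\tilde w^T+\frac Ip.$$

The off-diagonal entries within a group cancel, because $p_a=m\sigma_a^*w_a^2$. On all other entries, $W(\kappa^*)-S$ is the sign of $\Theta_0$. Hence $\operatorname{tr}(S\Theta_0)+\|\Theta_0\|_1=\operatorname{tr}(W(\kappa^*)\Theta_0)=p+O(1)$. The matrix $\Theta_0$ has eigenvalue $1/\sigma_a^*+1/p$ with multiplicity $p_a-1$, and its three other eigenvalues are at least $1/p$. So $h(\mathcal V)\le\sum_i\log\sigma^*_{a(i)}+O(\log p)$, and

$$\Delta\ge m\,G(\nu)-O(\log p). \tag{15}$$

Suppose $G(\nu)=0$. Near $\kappa^*$, the set $\det K(\kappa)=0$ is a smooth surface contained in $\mathcal K$, whose normal at $\kappa^*$ is $(w_a^2)_a=(1,1,64)$. The point $\kappa^*$ maximizes $\sum_a\nu_a\log\sigma_a(\kappa)$ on this surface. Thus $\nu_a/\sigma_a^*$ is proportional to $w_a^2$, which means that $\nu$ is a multiple of $\nu^*$. So the continuous function $G$ is positive off the segment from $0$ to $\nu^*$. In particular, it is positive for the partitions that keep the groups intact.

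Including the diagonal in the volumes can only lower NCut. Therefore

$$\mathrm{NCut}\ge\phi(\nu):=\nu^T\Omega(\nu^*-\nu)\Big(\frac1{\nu^T\Omega\nu^*}+\frac1{(\nu^*-\nu)^T\Omega\nu^*}\Big),$$

and the two sides differ by $O(1/m)$. Since $\Omega\nu^*=(644,644,15)$ is positive, $\phi$ extends continuously to the box $0\le\nu\le\nu^*$. It equals 1 on the segment. Hence $G$ has a positive minimum on the compact set $\{\phi\le1-\epsilon\}$, and (15) proves the gap bounds in (a).

For the Frobenius bound, call the intersection of a group and a block a cell. By uniqueness, $\Theta^*$ and $\bar\Theta$ are invariant under permutations within cells. On the zero-sum vectors of a cell, each acts as the scalar $1/(W_{ii}-W_{ij})\ge\frac12$, where $W$ is its inverse and $i\ne j$ lie in the cell. The remaining subspace has dimension at most 6, and all eigenvalues lie in $[1/(16p),p]$. Since the logarithm is 2-Lipschitz on $[\frac12,\infty)$, equation (3) gives

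$$\Delta\le2\sqrt p\,\|\bar\Theta-\Theta^*\|_F+O(\log p).$$

This completes (a).

For (b), each half is $(0,2/m)$-representative, so Theorem 2 gives $\Delta=O(\log p)$ after rescaling. Rows in a cell have equal $\ell_1$ norms, and the cells have size at least $m/2$. By (2), both $\Theta^*$ and $\bar\Theta$ therefore have spectral norm at most $2p/m=228$. Strong convexity of $-\log\det$ on the segment between them gives $\|\bar\Theta-\Theta^*\|_F^2\le2\cdot228^2\Delta$. The last claim is Corollary 1 with $r=0$. □

### 4.2 Scope of the results

*Some redundancy is necessary.* Take $\lambda=1$, one variable with $z_1=3$, and $p-1$ variables with $z_i=1$. A block of $l$ of the latter has $h=l\log2$. If the block also contains variable 1, then Hadamard's inequality for the Schur complement gives $h\le\log10+l\log\frac85$. This is attained by $W_{11}=10$, $W_{1i}=W_{ii}=2$ and $W_{ij}=\frac25$. So every balanced partition has $\Delta\ge\frac p3\log\frac54$, because of a single variable without near copies.

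*The failure in Theorem 5 needs unequal variances.* Suppose $S_{ii}=1$ for all $i$, and the variables fall into $N$ cells of diameter at most $r$. Feasibility of $(1-\lambda)S+2\lambda I$ gives $h(\mathcal V)\ge p\log2\lambda$. For $l$ variables in one cell, a feasible $W$ has trace at most $(l-1)(2\lambda+r^2/2)$ on the zero-sum vectors. Its log determinant is thus at most $(l-1)\log(2\lambda+r^2/2)+\log2p$. Refining by cells shows that every partition into $k$ blocks has

$$\Delta\le pr^2/(4\lambda)+kN\log(p/\lambda).$$

For standardized smooth fields and bounded $k$, all partitions therefore achieve $O(p^{d/(d+2)}\log p)$. We have not determined the minimax rate on this subclass.

*Other limits.* The lower bound matches Theorem 3(b), up to the logarithm, only for a bounded number of blocks. Our results concern the quality of the initial point, and we report no timing experiments. They are consistent with the speedups in [8], since on a particular data set a good cut can do better than the worst-case rate.

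## Appendix

**Proof of Lemma 2.** Suppose $g:\mathcal V\to\mathbb R$ satisfies $p^{-1}\sum_ig_i^2\le\beta^2M$ and $\max_i|g_i|\le\beta M$, where $M\log b\le b$. Bernstein's inequality gives, with probability at least $1-2b^{-3}$,

$$\Big|\frac1b\sum_{i\in A}g_i-\frac1p\sum_{i\in\mathcal V}g_i\Big|=O\Big(\beta\sqrt{M\log b/b}\Big).$$

Recall that $N/b\le r^2$ and $b^{-1/2}\le r^2$.

For (i), take $g$ to be $N$ times the indicator of a cube, with $(\beta,M)=(1,N)$. Then take $L$ times the indicator of a layer, with $(\beta,M)=(1,L)$.

For (ii), multiply the first of these functions by a coordinate of the displacement from the center of the cube. The product has mean zero, and $(\beta,M)=(r,N)$. Dividing by $\rho_y\ge1/2$ gives the claim.

For (iii), let $w=\mathcal L^+(e_y-e_{y'})$, so that $\bar\rho(\varphi_y-\varphi_{y'})=\sum_xw_x\rho_x$. Take $g=Nw_x$ on cube $x$ of the layer, and $g=0$ on other layers. This has mean zero, and $(\beta,M)=(\|w\|_2,N)$. The eigenvalues of $\mathcal L$ are $\Lambda(\omega)=\sum_s(2-2\cos\omega_s)$. If $y$ and $y'$ differ in coordinate $s$, Parseval's identity gives

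$$\|w\|_2^2=r^d\sum_{\omega\ne0}\frac{2-2\cos\omega_s}{\Lambda(\omega)^2}\le r^d\sum_{\omega\ne0}\frac1{\Lambda(\omega)}=O\Big(r^{d-2}\sum_{x\in\mathbb Z^d,\ 0<\|x\|_\infty\le1/r}\|x\|^{-2}\Big)=O(\log b),$$

because $d\ge2$. A union bound over these $O(N)=O(b)$ functions finishes the proof. □

**Proof of Lemma 3.** We use the Margulis expander, as analyzed by Gabber and Galil [5]; see [7, Theorem 8.2]. Consider the maps sending $(x,y)\in\mathbb Z_q^2$ to

$$(x+2y,y),\quad(x+2y+1,y),\quad(x,y+2x),\quad(x,y+2x+1),$$

together with their inverses. The operator that averages over these eight maps has second eigenvalue at most $1-\gamma$, for an absolute constant $\gamma>0$ and every $q$.

For $2\le s\le d$, let $M_s$ be this operator acting on coordinates $1$ and $s$ of $\mathbb Z_q^d$, and let $\Pi_s$ average over those two coordinates. Then $I-M_s\succeq\gamma(I-\Pi_s)$. The $\Pi_s$ are commuting orthogonal projections whose product projects onto the constants, so $\sum_s(I-\Pi_s)\succeq I$ on zero-sum functions. On those functions, the positive semidefinite operator $\frac12I+\frac1{2(d-1)}\sum_sM_s$ therefore has norm at most $1-\gamma/(2(d-1))$.

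A fixed power of this operator has norm at most $\epsilon/2$ on zero-sum functions. It has the form $N^{-1}\sum_{l=1}^NU_l$, where each $U_l$ is composition with an affine map of the required kind. This list of maps does not depend on $q$.

Color the pairs $(a,a')$ independently and uniformly with $N$ colors, and let $T_{aa'}$ be the map with that color. Let $C_l$ be the indicator matrix of color $l$, and let $J$ be the $L_1\times L_2$ all-ones matrix. Then

$$U=J\otimes\frac1N\sum_lU_l+\sum_l(C_l-J/N)\otimes U_l.$$

The first term has norm at most $\frac\epsilon2\sqrt{L_1L_2}$ on functions with zero layer sums. Each $X=C_l-J/N$ has independent, centered, bounded entries, so $\mathbb E\|X\|_2^4\le\mathbb E\operatorname{tr}((XX^T)^2)=O(L_1^3)$. Some coloring therefore has $\sum_l\|C_l-J/N\|_2=O(NL_1^{3/4})$. This is at most $\frac\epsilon2\sqrt{L_1L_2}$ once $L_1$ is large. □
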